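# State Dimension Cannot Replace Gating in Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On the Flagged-1-Bit test of Zhu et al. (2019), one extra state dimension lets Vanilla RNN do the work of a gate. This raises the possibility of trading gates for dimension along the whole spectrum of Vanilla RNN, PRU, GRU and LSTM. We prove that no such trade exists in general. Each gated model in this list passes, at state dimension 1, a test on which every earlier model, at every state dimension, is asymptotically no better than guessing. The failing models may use unbounded and time-varying weights, exact arithmetic and an arbitrary classifier. We also show that tracking almost any one-dimensional PRU for $n$ steps, to arbitrary accuracy, requires a Vanilla RNN of dimension more than $n/2-3$. With time-varying weights, this bound is tight up to an additive constant.

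## 1. Introduction

Gates were introduced into recurrent neural networks (RNNs) to make training easier. It is less clear whether they enlarge what a network can do when training is no obstacle and the state may be made as large as desired.

Zhu et al. (2019) approached this question through their Flagged-1-Bit (F1B) test, in which a network must pick one bit out of a stream and retain it. They showed that LSTM, GRU and the single-gate PRU pass at state dimension 1, while Vanilla RNN needs dimension 2. Gating and dimension thus appeared as alternative remedies for one conflict, that between selecting a feature and memorizing it. Their paper ends by arranging the models as

$$\text{Vanilla RNN},\quad \text{PRU},\quad \text{GRU},\quad \text{LSTM}$$

and asking whether one should simplify the gates and enlarge the state in return.

In F1B, the input announces what is to be selected. We study the case where *selection depends on what has been memorized*. For this purpose we introduce the Masked-1-Bit (M1B) test, in which a bit is hidden on top of a baseline that the network has to track. Our results are as follows.

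1. **No step of the spectrum can be bridged by dimension.** Each gated model passes an M1B test at dimension 1. For each earlier model and each fixed dimension, the least possible error on that test tends to $1/2$.
2. **For Vanilla RNN the failure is typical, and its size can be determined.** Almost every one-dimensional PRU forces Vanilla RNN to have dimension about $n/2$ or more on sequences of length $n$, if arbitrary accuracy is required.
3. **The obstruction is one of timing.** Constant dimension suffices to track a PRU if its gate and candidate read only the input, or if each input is followed by an idle step.

Two things make the lower bounds difficult. First, a Vanilla RNN with large weights can multiply to any accuracy using four units, so the mere absence of products from its equations proves nothing. Second, an arbitrary classifier can finish any computation, so a lower bound on depth is not enough either. We have to show that the required *information* is missing from the state.

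The main text gives the statements and the intuition behind them. The remaining proofs are given in full in the Supplementary Material.

## 2. Recurrent Neural Networks

We use the four models in the form given by Zhu et al. The state dimension is $K$, and the inputs $x_t$ are real scalars. We write $\sigma$ for the logistic function and $\odot$ for the element-wise product. Each occurrence of $\mathrm{aff}$ is an affine map with its own parameters.

**Vanilla RNN** (Elman, 1990) has the update
$$s_t=\varphi(\mathrm{aff}(s_{t-1},x_t)).$$
The standard activation is $\varphi=\tanh$. Our lower bounds allow any fixed $\varphi$ of the following kind. The real line is partitioned into finitely many intervals. On each of them, $\varphi(u)$ is a ratio of polynomials in $(u,e^u)$ whose denominator has no zero on the closure of the interval. This covers $\tanh$, $\sigma$, ReLU, ELU, SiLU, and the piecewise linear activation in the proofs of Zhu et al.

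**PRU** (Long et al., 2016) has one gate:
$$z_t=\sigma(\mathrm{aff}(s_{t-1},x_t)),\qquad \tilde s_t=\tanh(\mathrm{aff}(s_{t-1},x_t)),$$
$$s_t=z_t\odot\tilde s_t+(1-z_t)\odot s_{t-1}.$$

**GRU** (Cho et al., 2014) adds a reset gate $r_t=\sigma(\mathrm{aff}(s_{t-1},x_t))$. Its candidate is $\tilde s_t=\tanh(\mathrm{aff}(r_t\odot s_{t-1},x_t))$.

**LSTM** (Hochreiter & Schmidhuber, 1997) has three gates $i_t,f_t,o_t$ of the form $\sigma(\mathrm{aff}(d_{t-1},c_{t-1},x_t))$, and
$$c_t=i_t\odot\tanh(\mathrm{aff}(d_{t-1},c_{t-1},x_t))+f_t\odot c_{t-1},\qquad d_t=o_t\odot\tanh(c_t).$$
The cell $c_t$ is regarded as its state.

Every PRU is a GRU (take $r_t=1/2$) and an LSTM (take $f_t=1-i_t$ and ignore $d_t$). We count the initial state among the parameters. **All our lower bounds allow a different set of weights at every time step.**

### 2.1 Related Works

Much of the evidence has suggested that gates add little to what a network can represent. Vanilla RNN is Turing complete (Siegelmann & Sontag, 1995). Collins et al. (2017) measured nearly equal capacities for gated and ungated models. Ungated networks also approximate contractive systems uniformly in time, when their size may depend on the accuracy (Bishop, 2022).

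The separations that we know of restrict the weaker model.

- Goudreau et al. (1994) separate first-order from second-order threshold networks. The gap closes when output layers and more states are allowed.
- Weiss et al. (2018) and Merrill et al. (2020) show that LSTM can count, while GRU and $\tanh$ Vanilla RNN cannot. This holds under finite precision or saturation, where the latter two models are both finite-state.
- Lizaire et al. (2026) give a function of a second-order RNN that no deep RNN with linear recurrences computes exactly.

We know of no earlier separation among the four models that holds at every dimension without restricting weights or precision.

Networks of fixed size do not form a closed set of functions (Petersen et al., 2021). Their limits include products (Lin et al., 2017), and Bioli et al. (2026) describe the limits of shallow $\tanh$ networks. We handle such limits with the logarithmic-exponential series of van den Dries et al. (1997, 2001), who used these series to prove non-definability results. Ranking functions by nested exponentials goes back to Liouville (see Ritt, 1948). Our Lemma 1 is a standard consequence of Ax (1971), close to the structure theorem of Risch (1979). The use of o-minimality for sigmoidal networks is due to Macintyre & Sontag (1993).

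## 3. Masked-1-Bit Test

The baseline in the test is generated by a *reference unit*
$$F(s,x)=(1-z)\,s+z\tanh\!\big(\tfrac12\rho(s)+x\big),\qquad z=\sigma(\alpha\rho(s)). \tag{1}$$
We use three such units.

| Unit | $\rho(s)$ | $\alpha$ |
|---|---|---|
| $F_{\rm P}$ | $s$ | $1/\sqrt2$ |
| $F_{\rm G}$ | $s\,\sigma(s)$ | $0$ |
| $F_{\rm L}$ | $\tanh s$ | $1/\sqrt2$ |

For inputs in $[0,1]$, each unit preserves the interval $I=[0,\tanh\frac32]$, on which $0<\rho'\le1$. Differentiating (1) gives $|\partial F/\partial s|<0.93$ there, so the units are contractions.

The map $x\mapsto F(s,x)$ is strictly increasing on $\mathbb R$. For $s\in I$, it vanishes at the *baseline*
$$q(s)=-\tfrac12\rho(s)-\operatorname{artanh}\big(s\,e^{-\alpha\rho(s)}\big).$$
The function $q$ is analytic near $I$. Since $\alpha s\rho'(s)<1$, we have $q'<0$ on $I$.

**Definition 1 (M1B Process).** Let $X_1,\dots,X_n$ be uniform on $[0,1]$ and let $B$ be uniform on $\{\pm1\}$, all independent. Put $R_0=0$, $R_t=F(R_{t-1},X_t)$, and
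$$X_{n+1}=q(R_n)+B/n .$$
The process $M1B_F(n)$ is the sequence $X_1,\dots,X_{n+1}$, with label $B$.

A network reads this sequence, and a classifier must recover $B$ from its final state $S_{n+1}$.

**Definition 2 (M1B Test).** Fix a model and a state dimension $K$.

- The model *passes* the test for $F$ if, for every $n$, some parameter setting and some linear classifier have error probability zero on $M1B_F(n)$.
- The model is *at chance* for $F$ if the infimum of the error probability, over all parameter settings and all Borel classifiers, tends to $1/2$ as $n\to\infty$.

The criterion for passing is that of the F1B test. In both parts of the definition, the parameters may depend on $n$.

## 4. Theoretical Analysis

**Theorem 1.** *At state dimension $K=1$, PRU passes the test for $F_{\rm P}$, GRU passes it for $F_{\rm P}$ and $F_{\rm G}$, and LSTM passes it for $F_{\rm P}$ and $F_{\rm L}$. The parameters need not depend on $n$.*

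*Proof.* The unit $F_{\rm P}$ is a PRU, and hence also a GRU and an LSTM. The unit $F_{\rm G}$ is a GRU with $r_t=\sigma(s_{t-1})$ and $z_t=1/2$. The unit $F_{\rm L}$ is an LSTM with $o_t=1/2$, $i_t=\sigma(2\alpha d_{t-1})$, $f_t=1-i_t$, candidate $\tanh(d_{t-1}+x_t)$, and $c_0=d_0=0$. In each case the final state is $F(R_n,q(R_n)+B/n)$, whose sign is $B$. ∎

### 4.1 Vanilla RNN

**Theorem 2.** *At every state dimension, Vanilla RNN is at chance for $F_{\rm P}$, $F_{\rm G}$ and $F_{\rm L}$.*

There is nothing exceptional about $F_{\rm P}$. A general one-dimensional PRU has gate $\sigma(\alpha s+\alpha_1x+\alpha_0)$ and candidate $\tanh(\beta s+\beta_1x+\beta_0)$. We call it *generic* if $\beta\beta_1\neq0$ and $\alpha/\beta$ is irrational. Almost every parameter setting is generic.

In the next two theorems, $R_n$ is the state of a one-dimensional PRU started at $0$ and driven by $n$ independent uniform inputs from $[0,1]$. The Vanilla RNN reads the same inputs.

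**Theorem 3.** *Fix a generic PRU, a dimension $K$, and $\eta>0$. There is $\delta>0$ such that, for every $n\ge 2K+6$, every Vanilla RNN of dimension $K$, and every Borel function $G$,*
$$\Pr\big[\,|G(S_n)-R_n|\le\delta\,\big]\le\eta .$$

Arbitrary accuracy therefore requires $K>n/2-3$, even if it is wanted on only a small fraction of the inputs. The next theorem shows what dimension can achieve.

**Theorem 4.** *Fix any one-dimensional PRU, any $n$, and any $\delta>0$. A $\tanh$ Vanilla RNN followed by a continuous decoder can compute $R_n$ within $\delta$ on all of $[0,1]^n$ at dimension*

- *(a) $n$, in general;*
- *(b) $\lfloor n/2\rfloor+8$, if the weights may vary with time;*
- *(c) $8$, if each input is followed by an idle step;*
- *(d) $7$, if $\alpha=\beta=0$.*

By (b), Theorem 3 is tight up to an additive constant in the class of networks it covers. Part (d) concerns units whose gate and candidate ignore the state. The gated solution of F1B by Zhu et al. is of this kind, and so is minGRU (Feng et al., 2024) apart from its choice of candidate activation.

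**Intuition of Theorems 2 and 3.** Sigmoidal activations are rational functions of an exponential, so a network builds its state through successive layers of exponentials. Vanilla RNN supplies one layer per step. Its layers are also *additive*: each argument of a new layer is a sum of terms, and each term involves only one exponential of the preceding layer. We prove that both properties survive when the weights diverge. Three things then happen.

*Falling behind.* A PRU multiplies its gate by its candidate, and these contain two independent exponentials of its state. Their product is not a sum of the permitted form. Vanilla RNN therefore needs one step to select and another to merge the selection into memory. The next selection cannot start earlier, because it depends on that memory.

*Accumulating a backlog.* After $n$ steps, the network can have reproduced only about $n/2$ updates of the PRU.

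*Losing information.* Each remaining update introduces an exponential that is transcendental over everything computed before it. This prevents the backlog from being compressed, and each unprocessed input costs one state dimension. If there are too few dimensions, the input can be moved in a direction that changes $R_n$ and leaves $S_n$ fixed.

### 4.2 Gated RNN Models

**Theorem 5.** *At every state dimension, PRU is at chance for $F_{\rm G}$ and $F_{\rm L}$, and GRU is at chance for $F_{\rm L}$.*

**Intuition of Theorem 5.** PRU can multiply exponentials of the same layer, but it supplies only one layer per step. GRU supplies two, one for its gates and one for its candidate. However, each product in GRU involves at most one exponential of the newest layer, so its layers are additive. An LSTM step multiplies a gate by a candidate and then applies $\tanh$ to the result. This costs three additive layers.

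Table 1 collects these counts. A model is at chance whenever the unit needs more layers than the model supplies.

**Table 1.** Layers of exponentials per time step. Bold entries exceed the supply.

| Model | Additive | Supplied | Needed by $F_{\rm P}$ | Needed by $F_{\rm G}$ | Needed by $F_{\rm L}$ |
|---|---|---|---|---|---|
| Vanilla RNN | yes | 1 | **2** | **2** | **3** |
| PRU | no | 1 | 1 | **2** | **2** |
| GRU | yes | 2 | 2 | 2 | **3** |
| LSTM | no | 2 | 1 | 2 | 2 |

### 4.3 Quantized Inputs

The F1B test has finitely many sample paths at each length and uses a linear classifier. Our separations also hold in that setting. In the *quantized* M1B process, $X_1,\dots,X_n$ are uniform on $\{1/n,2/n,\dots,1\}$, and $q(R_n)+B/n$ is rounded to a nearest multiple of $1/n$.

**Theorem 6.** *Theorem 1 holds for the quantized process. Theorems 2 and 5 also hold for it when the classifier is linear.*

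Each input now has $O(\log n)$ bits. Since the reference units are contractions, they also need only $O(\log n)$ bits of arithmetic precision. The failing models retain exact arithmetic.

On tests with finitely many paths at each length, PRU passes whatever $\tanh$ Vanilla RNN passes, by taking its gate close to 1. Let us order the models by the sets of such tests that they pass at *some* finite dimension. Then
$$\text{Vanilla RNN}\subsetneq\text{PRU}\subsetneq\text{GRU},\qquad \text{PRU}\subsetneq\text{LSTM},\qquad \text{LSTM}\not\subseteq\text{GRU}.$$

## 5. Concluding Remarks

Gating and state dimension are different resources. Extra dimensions allow selection and memorization to be assigned to different units, at the price of a delay. When selection depends only on the input, the delay is paid once. When it depends on the memory, the delay is paid at every step, and no fixed dimension absorbs it.

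Three questions remain open. First, our proof gives no rate. Since the reference units are contractions, storing the last $O(\log n)$ inputs solves $M1B_F(n)$ with an unrestricted classifier. We have shown that the required dimension tends to infinity, but not how fast. In particular, the results do not predict a large gap at moderate accuracy. Second, the alphabet in Theorem 6 grows with $n$, and we do not know whether the separations hold over a fixed alphabet. Third, we do not know whether LSTM at some dimension passes every test that GRU passes.

## Supplementary Material

### A. Cited Results

**Ax's theorem** (Ax, 1971). Let $a_1,\dots,a_r$, with $r\ge1$, be germs of analytic functions of a variable $\tau$ that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(a_1,\dots,a_r,e^{a_1},\dots,e^{a_r})$ has transcendence degree at least $r+1$ over $\mathbb C$. For real germs, these elements therefore generate a field of transcendence degree at least $r$ over $\mathbb R(\tau)$.

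**O-minimality** (Wilkie, 1996; van den Dries, 1998). *Definable* means first-order definable with parameters in $(\mathbb R,+,\cdot,<,\exp)$. Definable sets are Borel. In a definable family of subsets of $\mathbb R$, each member is a union of at most $N$ points and intervals, where $N$ depends only on the family. In a definable family of functions of one variable, each member is $C^1$ and weakly monotone on each of at most $N$ open intervals, which cover its domain up to finitely many points.

**Logarithmic-exponential series** (van den Dries et al., 1997, 2001). There is a non-archimedean elementary extension $\mathbb T$ of $(\mathbb R,+,\cdot,<,\exp)$ with the following description. It is a field of Hahn series, that is, formal sums of ordered monomials with real coefficients and reverse well-ordered support. Each $u\in\mathbb T$ splits as
$$u=u_\infty+[u]+u_\epsilon .$$
Here $u_\infty$ involves only infinite monomials, $[u]\in\mathbb R$ is the constant term, and $u_\epsilon$ is infinitesimal. Moreover,
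$$e^u=\mathfrak m\; e^{[u]}\sum_{j\ge0}u_\epsilon^j/j!,\qquad\text{where }\mathfrak m=e^{u_\infty}\text{ is a monomial}. \tag{2}$$
Every element of $\mathbb T$ has countable support, because $\mathbb T$ has no uncountable well-ordered or reverse well-ordered subset (see Aschenbrenner & van den Dries, 2023, building on Esterle, 1977).

We use three immediate consequences.

- The series whose coefficients all lie in a subfield $E\subseteq\mathbb R$ form a subfield $\mathbb T_E$.
- By (2), $u\in\mathbb T_E$ implies $e^u\in\mathbb T_{E(e^{[u]})}$.
- On the finite elements, $u\mapsto[u]$ is a ring homomorphism whose kernel is the set of infinitesimals.

### B. Towers of Exponentials

Let $\mathcal M$ be the field of germs of real meromorphic functions of $\tau$ at a point $\tau_0$. All algebraic closures in the following definition are relative to $\mathcal M$.

A *tower of height $D$* consists of fields $k_0\subseteq\dots\subseteq k_D$ and finite sets $A_d\subseteq k_{d-1}$ of analytic germs. The field $k_0$ is the algebraic closure of $\mathbb R(\tau)$, and $k_d$ is the algebraic closure of $k_{d-1}(e^p:p\in A_d)$.

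Let $V_d$ be the real vector space spanned by $1$ and $A_1\cup\dots\cup A_d$. Thus $V_0=\mathbb R$ and $V_{d+1}\subseteq k_d$.

The tower is *additive* if, for $0\le d\le D-2$,
$$A_{d+2}\subseteq k_d+\sum_{p\in A_{d+1}}k_d(e^p). \tag{3}$$
The right side is a sum of vector spaces. In an additive tower it contains all of $V_{d+2}$.

**Lemma 1.** *Let $a_1,\dots,a_l\in k_d$ be analytic germs whose exponentials are algebraically dependent over $k_d$. Then there are integers $n_i$, not all zero, such that $a=\sum n_ia_i$ satisfies $a\in V_d$ and $e^a\in k_d$.*

*Proof.* Choose a maximal subset $b_1,\dots,b_r$ of $A_1\cup\dots\cup A_d$ that is $\mathbb Q$-linearly independent modulo constants. Then $k_d$ is algebraic over $\mathbb R(\tau,e^{b_1},\dots,e^{b_r})$. Hence $k_d(e^{a_1},\dots,e^{a_l})$ has transcendence degree less than $r+l$ over $\mathbb R(\tau)$.

This field contains all $a_i$ and $b_j$ and their exponentials. Ax's theorem therefore gives a nontrivial integer relation $\sum n_ia_i=\sum n_j'b_j+\text{const}$. Some $n_i$ is nonzero by the choice of the $b_j$. ∎

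The next lemma says that a gate times a candidate is not a sum of the form (3).

**Lemma 2.** *Write $k=k_d$. Let $s\in k$, and let $Y,Z,E_1,\dots,E_l$ be exponentials of analytic germs in $k$. If $Y$ and $Z$ are algebraically independent over $k$, then*
$$\frac{Y}{1+Y}\Big(\frac{Z-1}{Z+1}-s\Big)\notin k+\sum_{i=1}^l k(E_i).$$

*Proof.* Let $\Gamma$ be the multiplicative group generated by $Y,Z,E_1,\dots,E_l$. Since $k$ is algebraically closed in $\mathcal M$, the group $\Gamma/(\Gamma\cap k)$ is torsion-free, and hence free. Choose representatives $y_1,\dots,y_r\in\Gamma$ of a basis so that $Y=\gamma y_1^{\nu}$, with $\gamma\in k^\times$ and $\nu\ge1$.

No nontrivial monomial in the $y_j$ lies in $k$. By Lemma 1, they are algebraically independent over $k$, and we treat them as indeterminates. Each of $Z,E_1,\dots,E_l$ is a Laurent monomial in them, with a coefficient in $k^\times$. The monomial $Z$ involves at least one of $y_2,\dots,y_r$, since it is algebraically independent of $Y$.

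Suppose the conclusion fails. Collecting the terms that involve only $y_1$, we obtain
$$\frac{Y}{1+Y}\Big(\frac{Z-1}{Z+1}-s\Big)=P(y_1)+Q.$$
Here $P$ is rational over $k$. The term $Q$ is a sum of univariate rational functions over $k$, each evaluated at a monomial that involves one of $y_2,\dots,y_r$.

Let $\xi\neq0$ solve $\gamma\xi^\nu=-1$ in an algebraically closed field $\bar k\supseteq k$. Under the substitution $y_1=\xi$, the monomial $Z$ and those in $Q$ remain nonconstant. So neither $Q$ nor $(Z-1)/(Z+1)$ has a pole along $y_1=\xi$.

Multiply the identity by $1+Y$ and substitute $y_1=\xi$. This gives
$$s-\frac{Z-1}{Z+1}\Big|_{y_1=\xi}=\big((1+Y)P(y_1)\big)\Big|_{y_1=\xi}.$$
The right side lies in $\bar k$. The left side is a nonconstant function of $y_2,\dots,y_r$, which is a contradiction. ∎

**Units.** We treat the reference units and the generic PRUs together. A *unit* is a map
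$$F(s,x)=s+z\,(T-s),$$
$$z=\sigma(\alpha\rho(s)+\alpha_1x+\alpha_0),\qquad T=\tanh(\beta\rho(s)+\beta_1x+\beta_0),$$
where $\rho$ is one of the three functions in Section 3 and $\beta\beta_1\neq0$. We require that either $\alpha/\beta$ is irrational (a *variable gate*) or $\alpha=\alpha_1=0$ (a *constant gate*).

The *cost* of a unit in a tower is
$$\kappa=1+\mathbf 1\{\rho\text{ is nonlinear}\}+\mathbf 1\{\text{the gate is variable and the tower is additive}\}.$$

Let $s_t=F(s_{t-1},x_t)$ for $1\le t\le m$. We fix real values of $s_0,x_2,\dots,x_m$ and put $x_1=\tau$. Every $s_t$ and every partial derivative $\partial s_m/\partial x_t$ is then an element of $\mathcal M$.

**Lemma 3.** *For every tower of height $D$, the $k_D$-linear span of $\partial s_m/\partial x_1,\dots,\partial s_m/\partial x_m$ has dimension greater than $m-D/\kappa-3$.*

*Proof.* Let $z_t,T_t$ be the values of $z,T$ at step $t$. List the quantities computed by the unit as $a_1,a_2,\dots$. If $\rho$ is nonlinear, the list is $s_1,\rho(s_1),s_2,\rho(s_2),\dots,s_m$. Otherwise it is $s_1,\dots,s_m$.

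The term $a_1=s_0+z_1(T_1-s_0)$ is not constant. This is clear if $\alpha_1=0$. Otherwise $a_1-s_0$ is analytic on $\mathbb R$, is not identically zero, and tends to zero in one direction.

**Step 1: one term of the list.** Each $a_{j+1}$ is a nonconstant rational function, over $\mathbb R(a_1,\dots,a_j)$, of one or two exponentials. We call these *its exponentials*.

- If $a_{j+1}=\rho(a_j)$ arises from applying the nonlinear $\rho$, its exponential is $e^{a_j}$.
- If $a_{j+1}=s_t$, its exponentials are $Z=e^{2\beta a_j+\text{const}}$ and, for a variable gate, $Y=e^{\alpha a_j+\text{const}}$. Here $T_t=(Z-1)/(Z+1)$ and $z_t=Y/(1+Y)$.

The exponentials of $a_1$ are defined likewise. Their arguments are affine in $\tau$.

For $j\geq1$, a nontrivial integer combination of the arguments belonging to $a_{j+1}$ is a nonzero multiple of $a_j$ plus a constant. This uses the irrationality of $\alpha/\beta$. Lemma 1 therefore gives the following, in any tower.

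> (∗) If $a_1,\dots,a_j\in k_d$ and $a_j\notin V_d$, then the exponentials of $a_{j+1}$ are algebraically independent over $k_d$. In particular, $a_{j+1}\notin k_d$.

**Step 2: the tower falls behind.** Let $a_J$ be the first term outside $k_D$, and let $s_{t_1}$ be the first state at or after position $J$. If all terms lie in $k_D$, let $J$ be the length of the list plus one, and let $t_1=m+1$.

By (∗), $a_j\in V_D$ for all $j\le J-2$. For these $j$, put
$$\lambda(a_j)=\min\{d:a_j\in V_d\}.$$
Since $a_1$ is not constant, $\lambda(a_1)\ge1$ whenever it is defined.

We show by induction that $\lambda$ increases along the list. Let $j+1\le J-2$ and $d=\lambda(a_j)-1$. Then $a_1,\dots,a_j\in V_{d+1}\subseteq k_d$ and $a_j\notin V_d$. By (∗), $a_{j+1}\notin k_d$. Hence $a_{j+1}\notin V_{d+1}$, and
$$\lambda(a_{j+1})\ge\lambda(a_j)+1.$$

Suppose further that $a_{j+1}$ is a state, the gate is variable, and the tower is additive. Then (∗), Lemma 2 and (3) give $a_{j+1}\notin V_{d+2}$. In this case
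$$\lambda(a_{j+1})\ge\lambda(a_j)+2.$$

Thus $\lambda$ grows by at least $\kappa$ from one state to the next. If $t_1\ge3$, the state $s_{t_1-2}$ has position at most $J-2$, so $1+\kappa(t_1-3)\le\lambda(s_{t_1-2})\le D$. In every case,
$$t_1<D/\kappa+3. \tag{4}$$
If $t_1\ge m$, the lemma follows. We now assume $t_1<m$.

**Step 3: the remaining derivatives are independent.** Extend the tower by one layer for each of $a_J,a_{J+1},\dots$, adjoining the exponentials of that term. We claim that
$$a_{J+i}\in k_{D+i+1}\setminus k_{D+i}.$$
For $i=0$, this holds by the choice of $J$. If it holds for $i$, then $a_{J+i}\notin V_{D+i+1}$, and (∗) gives it for $i+1$.

Let $\phi_t$ and $\psi_t$ be the derivatives of $F$ with respect to $x$ and $s$ at $(s_{t-1},x_t)$:
$$\phi_t=z_t\big[\alpha_1(1-z_t)(T_t-s_{t-1})+\beta_1(1-T_t^2)\big],$$
$$\psi_t=1-z_t+\rho'(s_{t-1})\,z_t\big[\alpha(1-z_t)(T_t-s_{t-1})+\beta(1-T_t^2)\big].$$

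Fix $t>t_1$, and let $d+1$ be the layer added for $s_t$. Since $\rho'(s)$ is rational in $(s,e^s)$, and equals 1 when $\rho$ is linear, the field $k_d$ contains $s_{t-1}$ and $\rho'(s_{t-1})$. It also contains $\phi_j$ and $\psi_j$ for $t_1<j<t$.

By (∗), $z_t$ and $T_t$ are algebraically independent over $k_d$ for a variable gate. For a constant gate, $T_t$ is transcendental over $k_d$. As a polynomial in these indeterminates, $\phi_t$ is nonzero because $\beta_1\neq0$. It vanishes at $z_t=0$ in the first case and at $T_t=1$ in the second, and $\psi_t$ does not vanish there. Therefore
$$\psi_t\neq0\qquad\text{and}\qquad \phi_t/\psi_t\notin k_d. \tag{5}$$

The chain rule gives $\partial s_m/\partial x_j=\phi_j\psi_{j+1}\cdots\psi_m$. Suppose that
$$\sum_{t_1<j\le t}\gamma_j\,\frac{\partial s_m}{\partial x_j}=0,\qquad \gamma_j\in k_D,\quad\gamma_t\neq0 .$$
Dividing by $\psi_t\cdots\psi_m$ yields
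$$\gamma_t\,\frac{\phi_t}{\psi_t}=-\sum_{t_1<j<t}\gamma_j\,\phi_j\psi_{j+1}\cdots\psi_{t-1}\in k_d,$$
which contradicts (5). The last $m-t_1$ derivatives are therefore linearly independent over $k_D$. Together with (4), this proves the lemma. ∎

### C. Networks with Unrestricted Weights

In this section we fix the following.

- A model among Vanilla RNN, PRU and GRU, a dimension $K$, and a number of steps $m$.
- A unit $F$ and a compact interval $I$ with $F(I\times[0,1])\subseteq I$.
- A definable function $q$ that is analytic near $I$, with $q'\neq0$ on $I$.

Put $D=m$ for Vanilla RNN and PRU, and $D=2m$ for GRU. Let $\kappa$ be the cost of $F$, counting the tower as additive for Vanilla RNN and GRU only. We assume that
$$K\le m-D/\kappa-3. \tag{6}$$

Let $\theta$ collect the initial state of the network and its weights at all $m$ steps. For $x\in[0,1]^m$, let $H_\theta(x)\in\mathbb R^K$ be its final state. Let $J_\theta(x)$ be the $K\times m$ Jacobian given by the chain rule, where each activation is differentiated using the formula of the piece containing its argument.

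For $s\in I$, put $g_s(x)=q(s_m)$, where the unit starts at $s_0=s$. Define
$$\Delta_{\theta,s}(x)=\text{the distance from }\nabla g_s(x)\text{ to the row space of }J_\theta(x).$$
All these objects are definable jointly in $(\theta,s,x)$.

**Lemma 4.** *For every $\eta>0$, there is $\varepsilon>0$ such that, for all $\theta$ and all $s\in I$,*
$$\operatorname{vol}\{x\in[0,1]^m:\Delta_{\theta,s}(x)<\varepsilon\}\le\eta .$$

*Proof.* Suppose that this fails for some $\eta$.

**Step 1: passing to series.** By Fubini's theorem and o-minimality, there is a real $\ell>0$ with the following property. For every $\varepsilon>0$, there are $\theta$, $s\in I$, $x_2,\dots,x_m\in[0,1]$, and a subinterval of $[0,1]$ of length $\ell$, such that $\Delta_{\theta,s}(x)<\varepsilon$ for all $x_1$ in that subinterval.

This is a first-order statement, so it holds in $\mathbb T$. Apply it with a positive infinitesimal $\varepsilon$. We obtain fixed $\theta,s,x_2,\dots,x_m$ over $\mathbb T$, and a nonempty real open interval $U$, such that $\Delta_{\theta,s}(x)$ is infinitesimal for every real $x_1\in U$.

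**Step 2: choosing a generic input.** Let $C\subset\mathbb R$ be a countable field containing all coefficients of the series $\theta,s,x_2,\dots,x_m$. We include in $C$ the constants that define $F$ and the activation.

A *term* is an expression built from $C$ and a variable $\tau$ by field operations and exponentiation. There are countably many terms, and each is analytic on its open domain. We may therefore choose $\tau_0\in U$ that is not an isolated zero of any term.

Two terms with the same value at $\tau_0$ then have the same germ there. So the values of terms at $\tau_0$ form a subfield of $\mathbb R$ that embeds in $\mathcal M$. The embedding fixes $C$, sends $\tau_0$ to $\tau$, and commutes with $\exp$. We identify this subfield with its image, and set $x_1=\tau_0$.

**Step 3: the coefficients lie in a tower.** Run the network in $\mathbb T$, and group its pre-activations into $D$ layers. For Vanilla RNN and PRU, layer $t$ consists of all pre-activations at time $t$. For GRU, layer $2t-1$ consists of those of $r_t$ and $z_t$, and layer $2t$ consists of those of $\tilde s_t$.

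Let $A_d$ be the set of constant terms of the pre-activations in layer $d$. Put
$$C_0=C(\tau_0),\qquad C_d=C_{d-1}(e^p:p\in A_d).$$

By induction on $d$, each pre-activation $u$ in layer $d$ has all its coefficients in $C_{d-1}$. For the inductive step, note that the activation and its derivative at $u$ are rational in $(u,e^u)$. By (2),
$$\text{both have all their coefficients in }C_{d-1}\big(e^{[u]}\big). \tag{7}$$
The next layer is formed from these and earlier quantities by sums and products, which completes the induction. The chain rule now shows that all entries of $J_\theta(x)$ lie in $\mathbb T_{C_D}$.

Under the identification of Step 2, the sets $A_d$ define a tower with $C_d\subseteq k_d$. We check that it is additive for Vanilla RNN and GRU. In these models, a pre-activation in layer $d+2$ is an affine combination, with weights in $\mathbb T_{C_0}$, of quantities of one of three kinds:

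- outputs of single Vanilla RNN units in layer $d+1$;
- coordinates of $r_t\odot s_{t-1}$, where $r_t$ is in layer $d+1$ and $s_{t-1}$ comes from earlier layers;
- coordinates of $z_t\odot\tilde s_t+(1-z_t)\odot s_{t-1}$, where $\tilde s_t$ is in layer $d+1$ and $z_t,s_{t-1}$ come from earlier layers.

By (7), each such quantity has all its coefficients in $C_d(e^p)$ for a single $p\in A_{d+1}$. This remains true after multiplication by a weight. Taking constant terms gives (3).

**Step 4: comparing ranks.** From here on, $s_m$ denotes the final state of the unit with the real initial state $[s]$ and the inputs $\tau,[x_2],\dots,[x_m]$. Put
$$\gamma=\nabla g_{[s]}(\tau_0,[x_2],\dots,[x_m])\in\mathbb R^m .$$
The map $(s,x)\mapsto\nabla g_s(x)$ is Lipschitz on $I\times[0,1]^m$, and the same bound holds in $\mathbb T$. By Step 1, $\gamma$ is therefore infinitesimally close to a vector $w$ in the row space of $J_\theta(x)$ over $\mathbb T$.

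Let $r\le K$ be the rank of $J_\theta(x)$. Choose $r$ independent rows, and in them an $r\times r$ minor of largest absolute value, with column set $\Sigma$. Cramer's rule gives
$$w_t=\sum_{j\in\Sigma}b_{tj}w_j\qquad(1\le t\le m),$$
where each $b_{tj}$ is, up to sign, a ratio of minors. Hence $b_{tj}\in\mathbb T_{C_D}$ and $|b_{tj}|\le1$. If $r=0$, the sums are empty.

All quantities in this relation are finite, so taking constant terms gives $\gamma_t=\sum_{j\in\Sigma}[b_{tj}]\gamma_j$. Dividing by the nonzero value of $q'(s_m)$, we obtain
$$\frac{\partial s_m}{\partial x_t}=\sum_{j\in\Sigma}[b_{tj}]\,\frac{\partial s_m}{\partial x_j}\qquad\text{at }\tau_0.$$
Both sides are values of terms, so the identity holds in $\mathcal M$. Its coefficients lie in $k_D$. The $k_D$-span of the derivatives therefore has dimension at most $K$, which contradicts Lemma 3 and (6). ∎

We now turn this statement about derivatives into one about information. For $x$ uniform on $[0,1]^m$, let $\mu_u^{\theta,s}$ be the law of $(H_\theta(x),\,g_s(x)+u)$. We write $\mathrm{TV}$ for total variation distance.

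**Lemma 5.**

*(i) As $u\to0$, we have $\sup_{\theta,s}\mathrm{TV}(\mu_u^{\theta,s},\mu_0^{\theta,s})\to0$.*

*(ii) As $\delta\to0$, we have $\sup_{\theta,s,G}\Pr\big[|G(H_\theta(x))-g_s(x)|\le\delta\big]\to0$, where $G$ ranges over all Borel functions.*

*Proof.* (i) Fix $\eta>0$, take $\varepsilon$ from Lemma 4, and drop the indices $\theta,s$. The set $\Omega=\{\Delta\ge\varepsilon\}$ has volume at least $1-\eta$. On $\Omega$, let $v$ be the orthogonal projection of $\nabla g$ onto $\ker J$, divided by $\Delta^2$. Then
$$Jv=0,\qquad \nabla g\cdot v=1,\qquad |v|\le1/\varepsilon .$$

Let $\chi:\mathbb R^{K+1}\to[0,1]$ be smooth with compact support, and put $\Psi_u(x)=\chi(H(x),g(x)+u)$. Write $\partial_j\Psi_u$ for the derivative in $x_j$ computed by the chain rule using $J$. On $\Omega$,
$$\frac{\partial\Psi_u}{\partial u}=\sum_{j=1}^m v_j\,\partial_j\Psi_u .$$
For fixed $\theta$, every summand is bounded.

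Consider a line parallel to the $j$-th axis. By o-minimality, its intersection with $\Omega$ is, up to finitely many points, a disjoint union of at most $N$ open intervals with two properties. On each interval, every activation stays on one piece, and $v_j$ is $C^1$ and monotone. The number $N$ does not depend on $\theta$, $s$, $\chi$ or the line.

On such an interval, $\partial_j\Psi_u$ is the actual derivative. Integration by parts gives
$$\Big|\int v_j\,\partial_j\Psi_u\,dx_j\Big|\le 2\sup|v_j|+\int|\partial_jv_j|\,dx_j\le\frac4\varepsilon .$$
By Fubini's theorem, $\big|\frac{d}{du}\int_\Omega\Psi_u\,dx\big|\le4mN/\varepsilon$. Hence
$$\Big|\int\chi\,d\mu_u-\int\chi\,d\mu_0\Big|\le\eta+\frac{4mN|u|}{\varepsilon}.$$
The supremum of the left side over $\chi$ is $\mathrm{TV}(\mu_u,\mu_0)$. Since $\eta$ was arbitrary, (i) follows.

(ii) Fix a positive integer $M$. The events
$$E_i=\{|G(H)-g-3i\delta|\le\delta\},\qquad 0\le i<M,$$
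are disjoint, and $\Pr[E_i]\ge\Pr[E_0]-\mathrm{TV}(\mu_{3i\delta},\mu_0)$. Therefore
$$\Pr[E_0]\le\frac1M+\max_{i<M}\mathrm{TV}(\mu_{3i\delta},\mu_0).$$
Let $\delta\to0$ using (i), and then let $M\to\infty$. ∎

### D. Proofs of the Lower Bounds

In each proof we condition on $X_1,\dots,X_{n-m}$. This fixes the state of the network at time $n-m$, which we absorb into $\theta$. It also fixes $s=R_{n-m}\in I$. If $x$ denotes the next $m$ inputs, then
$$S_n=H_\theta(x),\qquad q(R_n)=g_s(x).$$
The bounds of Lemma 5 are uniform in $\theta$ and $s$. They therefore hold uniformly in $n$ and in the values conditioned on.

**Proof of Theorems 2 and 5.** In each of the six cases, Table 1 gives $D/\kappa\le2m/3$. So (6) holds with $m=3K+9$.

The final state is a function of $(S_n,X_{n+1})$. Given $B=\pm1$, this pair has law $\mu_{\pm1/n}^{\theta,s}$. Every classifier therefore errs with probability at least
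$$\frac12-\frac12\sup_{\theta,s}\mathrm{TV}\big(\mu^{\theta,s}_{1/n},\mu^{\theta,s}_{-1/n}\big).$$
This tends to $1/2$ by Lemma 5(i). A constant classifier has error exactly $1/2$. ∎

**Proof of Theorem 3.** Take $I=[-1,1]$, $q(s)=s$ and $m=2K+6$. A generic PRU is a unit with a variable gate. Thus $D=m$ and $\kappa=2$, and (6) holds. Apply Lemma 5(ii). ∎

**Proof of Theorem 6.** After rounding, $X_{n+1}-q(R_n)$ has sign $B$ and absolute value between $1/(2n)$ and $3/(2n)$. The proof of Theorem 1 therefore still applies.

For the lower bounds, take $m=3K+9$. Let $\Phi(h,y)$ be the decision of the linear classifier when $S_n=h$ and $X_{n+1}=y$. Let $E$ be the set of $x\in[0,1]^m$ for which $\Phi(H_\theta(x),\cdot)$ is not constant on
$$[\,g_s(x)-2/n,\;g_s(x)+2/n\,].$$
Outside $E$, the decision does not depend on $B$. It suffices to show that the fraction of grid points in $E$ tends to zero uniformly.

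The maps $\Phi$ form a definable family. Hence $\Phi(h,\cdot)$ is locally constant away from at most $N$ points $G_1(h),\dots,G_N(h)$. The functions $G_i$ can be chosen definable, and $N$ does not depend on the parameters. If $x\in E$, then $|G_i(H_\theta(x))-g_s(x)|\le2/n$ for some $i$. By Lemma 5(ii), $\operatorname{vol}E\to0$ uniformly.

Treating $2/n$ as a real parameter, the sets $E$ also lie in a single definable family. Each therefore meets every axis-parallel line in at most $N'$ points and intervals, for a fixed $N'$. The length of an interval and its share of the grid differ by at most $1/n$. Replacing the coordinates one at a time shows that the fraction of grid points in $E$ is at most $\operatorname{vol}E+mN'/n$. ∎

### E. Proof of Theorem 4

For (a), use the shift register $S_t^1=\tanh x_t$ and $S_t^{i+1}=\tanh S_{t-1}^i$. Its final state determines all the inputs continuously.

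For the other parts, we use the multiplication device of Lin et al. (2017). As $\epsilon\to0$, uniformly on bounded sets,
$$\frac{\tanh(\epsilon u)}{\epsilon}\to u,\qquad \frac{\tanh(1+\epsilon u)+\tanh(1-\epsilon u)-2\tanh 1}{\epsilon^2\tanh''(1)}\to u^2 .$$
The outer affine maps are absorbed into the weights of the next step. Since $4ab=(a+b)^2-(a-b)^2$, one neuron can copy a number and four can multiply two numbers, in one step and to any accuracy.

We form two blocks. A *selection block* of three neurons maps $(s,x)$ to $(s,z,T)$, using $\sigma(a)=\frac12+\frac12\tanh\frac a2$. A *memory block* of five neurons maps $(s,z,T)$ to $s+z(T-s)$.

For (c), connect the blocks in a loop and initialize the memory block to represent $R_0$. The selection block reads $x_j$ at time $2j-1$, and the memory block represents $R_j$ at time $2j$.

For (b), run the same loop, and keep each input in a copying neuron until the loop is ready for it. The time-varying weights do the routing. At time $t$, the waiting inputs are the $x_j$ with $\lceil t/2\rceil<j\le t$, so $\lfloor n/2\rfloor$ copying neurons suffice. The decoder performs the remaining updates.

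For (d), two neurons compute $z_t$ and $T_t$ from $x_t$ alone. The memory block reads these together with its own previous output. Initialize the network to represent $s=T=0$. At time $t\ge1$, it then represents $(R_{t-1},z_t,T_t)$, and the decoder performs the last update.

In each case, finitely many continuous maps are composed on a compact set of inputs. The total error therefore tends to zero uniformly as $\epsilon\to0$. ∎
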